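# NEAR-OPTIMAL PARAMETER TRACKING UNDER UNIFORM NOISE: A ROUNDED KALMAN FILTER AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded-error estimators such as the analytic center can exploit the sharp edges of a noise distribution, but their cost grows with the data. The Kalman filter has fixed cost and ignores the edges. For uniform noise with a known bound, we show that the edges can be exploited at the cost of a Kalman filter, by rounding its innovation. For regressors independent of the noises, the error covariance is bounded by a nonlinear Riccati recursion.

The main result is a converse. Suppose that the regressors are i.i.d., the parameters are Gaussian outputs of a common order-$r$ filter with no poles outside the unit circle, and the steady-state output error is below the noise bound. Then, from a prior no more accurate than the steady state, no estimator improves on the Riccati solution by more than a factor $O(r^2)$ in any direction, whatever the number of parameters. For single-output time-invariant systems the small-error assumption is not needed.

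## 1. INTRODUCTION

Least squares and the Kalman filter use only the variance of the measurement noise. When the noise is bounded, this can waste most of the information in the data. Consider the system

$$y_i=q_i^T\theta_i+v_i,\qquad |v_i|\le 1,\tag{1.1}$$

where $q_i\in\mathbf R^m$ is the regressor and the parameter is generated by

$$x_{i+1}=Fx_i+w_i,\qquad \theta_i=Dx_i .\tag{1.2}$$

The choice $F=D=I$ gives a random walk, or a constant parameter if $w_i=0$.

For a constant parameter, the **analytic center** [2] minimizes

$$-\sum_{i=1}^n\ln\big(1-(y_i-q_i^T\hat\theta)^2\big).\tag{1.3}$$

Bai, Fu, Tempo and Ye [1] characterized its convergence when the noise bound is slightly inflated. Because its cost grows with $n$, they proposed mixing (1.3) with a quadratic criterion and eventually switching to least squares. They name moving parameters as one motivation, but analyze only constant ones. Two questions remain. How accurately can a moving parameter be followed when the noise bound is used? Does that accuracy require more computation than a Kalman filter?

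For constant parameters, sharp noise edges are known to permit mean square errors of order $n^{-2}$ instead of $n^{-1}$; see [3, 4, 5] for batch estimators. For a random walk with steps of size $\gamma$, linear trackers have mean square error of order $\gamma$ [6]. Rates for nonparametric regression with irregular errors [7] suggest $\gamma^{4/3}$, but give neither a recursive filter nor the error matrix. The filters with nonlinear innovations in [8, 9] are recursive, but their covariance equations rest on a Gaussian approximation. The usual benchmark, the posterior Cramér–Rao bound [10], does not apply to uniform noise.

This paper answers both questions for uniform noise. Section 2 introduces the filter and bounds its error, for any regressors independent of the noises. Section 3 proves the converse for i.i.d. regressors and Gaussian drift, under Conditions 1–3 below. Section 4 treats slow random walks, where the filter is optimal up to an absolute constant, and gives a weaker guarantee for other sharp-edged noises and for feedback. Section 5 contains two examples.

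Matrix inequalities are in the semidefinite order, and $0/0=0$. The symbols $\lesssim,\gtrsim$ hide absolute constants.

## 2. THE ROUNDED FILTER

Except in Theorem 4.1, each $v_i$ is uniform on $[-1,1]$. The variables $x_1,w_i,v_i$ are mutually independent and independent of the regressor sequence. The $w_i$ have zero mean and covariance at most $Q$. We write $e_i=x_i-\hat x_i$, where $\hat x_1$ is deterministic and $\mathbf E e_1e_1^T\le X_1$.

Put $\sigma_0=1-\sqrt{2/3}$ and

$$R(\sigma)=\begin{cases}2\sigma-\sigma^2,&\sigma\le\sigma_0,\\ 1/3,&\sigma>\sigma_0.\end{cases}$$

Let $h_i=D^Tq_i$ and $\sigma_i^2=h_i^TX_ih_i$. If $\sigma_i>\sigma_0$, let $g_i$ be the innovation $y_i-h_i^T\hat x_i$. Otherwise let $g_i$ be the innovation **rounded to the nearest even integer**. The filter is

$$\hat x_{i+1}=F(\hat x_i+k_ig_i),\qquad k_i=\frac{X_ih_i}{\sigma_i^2+R(\sigma_i)},\tag{2.1}$$

$$X_{i+1}=\mathcal R_{h_i}(X_i):=F(X_i-k_ih_i^TX_i)F^T+Q.\tag{2.2}$$

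Thus least squares is used while the error is large. Once it is small, a correction is made only when the estimate violates the noise bound. This reverses the order of the switch proposed in [1]. The estimate is not required to satisfy all past bounds.

**Theorem 2.1** *For every regressor sequence and every $n$,*

$$\mathbf E[e_ne_n^T\mid q_1,q_2,\dots]\le X_n\le X_n^{K},$$

*where $X_n^K$ solves the Kalman recursion with the same $X_1$ and $Q$. The matrices $F,D,Q$ may depend on time.*

**Proof:** Fix the regressors. We use the classical unbiasedness of dithered rounding [11]. If $z=2j+t$ with $j$ an integer and $0\le t<2$, then $z+v_i$ rounds to $2j+2$ with probability $t/2$, and to $2j$ otherwise. The result has mean $z$ and variance $t(2-t)\le\psi(z^2)$, where $\psi(s)=2\sqrt s-s$ for $s\le1$ and $\psi(s)=1$ for $s\ge 1$. The function $\psi$ is concave and nondecreasing.

Suppose $\mathbf Ee_ie_i^T\le X_i$. In both branches $\tilde v_i=g_i-h_i^Te_i$ has zero mean given $e_i$. Also $\mathbf E\tilde v_i^2\le R(\sigma_i)$, by Jensen's inequality in the rounding branch. Since $e_{i+1}=F((I-k_ih_i^T)e_i-k_i\tilde v_i)+w_i$, the matrix $\mathbf Ee_{i+1}e_{i+1}^T$ is at most

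$$F\big[(I-kh_i^T)X_i(I-kh_i^T)^T+R(\sigma_i)kk^T\big]F^T+Q\tag{2.3}$$

at $k=k_i$. Completing the square shows that $k_i$ minimizes (2.3), with value $X_{i+1}$.

As $R(\sqrt s)=\min\{\psi(s),1/3\}$, expression (2.3) is monotone and concave in $X_i$ for each $k$. Hence $\mathcal R_h$ is monotone and concave. It is dominated by the Kalman map because $R\le1/3$. ∎

**Remark 2.1** *Take a constant parameter, $Q=0$ and $X_1>0$. Assume, as in [1], that $\|q_i\|\le\alpha$ and $\sum_{i\le n}q_iq_i^T\ge bnI$ for some $b>0$ and all large $n$. Then the mean square error is $O(n^{-2})$. Indeed, $X_{i+1}^{-1}=X_i^{-1}+q_iq_i^T/R(\sigma_i)$ and $R(\sigma)\le2\sigma$. With $p_n=\|X_{n+1}\|$ and $k=\lfloor bn/(2\alpha^2)\rfloor$, summing over $k<i\le n$ gives $p_n\le4\alpha\sqrt{p_k}/(bn)$. So $n^2p_n$ is bounded, by induction.*

The steady-state analysis uses two conditions.

**Condition 1:** The regressors are i.i.d., and $\mathbf Eqq^T$ is finite and positive definite.

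**Condition 2:** $F=I_m\otimes A$, $D=I_m\otimes C$ and $Q=\Gamma\otimes BB^T$ with $\Gamma>0$. Here $(A,B,C)$ is a controllable and observable single-output system of order $r$, and the eigenvalues of $A$ lie in the closed unit disc.

**Remark 2.2** *A random walk with any step covariance $Q>0$ has $r=1$. Taking $m=1$ and $q_i\equiv1$ gives ordinary state estimation for the system $(A,B,C)$.*

Let $S(\omega)=\|C(e^{\mathrm i\omega}I-A)^{-1}B\|^2$. Integrals without a differential denote averages over $\omega$. We use the following classical facts [13]. The Kalman algebraic Riccati equation of a controllable and observable system has a unique semidefinite solution. For $(A,B,C)$ with input covariance $\tau I$ and measurement variance $\rho$, this solution $Y$ satisfies the Kolmogorov–Szegő formula

$$\ln(1+CYC^T/\rho)=\int\ln(1+\tau S/\rho).\tag{2.4}$$

This is Jensen's formula applied to the spectral factorization identity, so eigenvalues on the unit circle are allowed.

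**Theorem 2.2** *Under Conditions 1 and 2, the equation*

$$X=F(X-XD^TNDX)F^T+Q,\qquad N=\mathbf E\frac{qq^T}{\sigma^2+R(\sigma)},\tag{2.5}$$

*where $\sigma^2=q^TPq$ and $P=DXD^T$, has a unique semidefinite solution. It is positive definite, and for every $X_1$,*

$$\mathbf Ee_ne_n^T\le(1+o(1))X\quad\text{as }n\to\infty.$$

**Proof:** The right side of (2.5) is $\mathcal R(X)=\mathbf E\,\mathcal R_{D^Tq}(X)$, which also defines it for singular $X$. This map is continuous, monotone and concave.

Choose $\tau$ with $\Gamma\le\tau I$, take $Y$ as in (2.4), and put $p=CYC^T$. Then $p/\rho\to0$ as $\rho\to\infty$. At $I\otimes Y$ we therefore have, for large $\rho$,

$$N\ge\frac1{p+1}\mathbf E\frac{qq^T}{1+\|q\|^2}\ge\frac{I}{p+\rho}.$$

Thus $\mathcal R(I\otimes Y)\le I\otimes Y$, and the iterates $\mathcal R^n(0)$ increase to a least fixed point $X$.

The measurement update in $\mathcal R$ retains at least the positive fraction $1-\mathbf E[\sigma^2/(\sigma^2+R(\sigma))]$ of its argument. By controllability, $\mathcal R^r(0)>0$. So $X>0$ and $\mathcal R^r(0)\ge\epsilon X$ for some $\epsilon>0$. For $t\ge1$, concavity gives $\mathcal R(tX)\le tX$ and

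$$\mathcal R^r(tX)\le\big(1+(1-\epsilon)(t-1)\big)X.$$

Hence every orbit is at most $(1+o(1))X$, which also proves uniqueness. Finally, $\mathbf EX_{n+1}\le\mathcal R(\mathbf EX_n)$ by Jensen's inequality, and Theorem 2.1 applies. ∎

## 3. OPTIMALITY ANALYSIS

In this section $X,P,N,\sigma$ refer to the solution of (2.5). One more condition is needed.

**Condition 3:** $\mathbf Eqq^T\le\mathbf E[qq^T/\sigma]$.

**Remark 3.1** *Condition 3 holds if $\sigma\le1$ almost surely, that is, if the nominal output error is below the noise bound. The averaged form also admits unbounded regressors.*

The next theorem is the main result.

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Suppose Conditions 1 and 2 hold, and either Condition 3 holds or $m=1$ and $q_i\equiv1$. Let the $w_i$ be Gaussian with covariance $Q$, and let $x_1$ be Gaussian with covariance $X_1\ge X$. Then, for every $n$, every vector $\ell$, and every estimate $\hat z$ based on $(q_i,y_i)_{i<n}$,*

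$$\mathrm{Prob}\Big\{(\hat z-\ell^Tx_n)^2\ge\frac c{r^2}\,\ell^TX\ell\Big\}\ge\frac16.\tag{3.1}$$

*In particular, every estimator of $x_n$ from these data has mean square error matrix at least $cX/(6r^2)$.*

With Theorem 2.2, this determines the steady-state error of the optimal nonlinear filter up to a factor $O(r^2)$. The factor does not depend on $m$, on $\Gamma$, on the poles, or on the regressor distribution. We have not optimized $c$, and we do not claim that $r^2$ is sharp.

The proof uses two lemmas. The first replaces the Fisher information by the Hessian of the mixed criterion of [1]. Its proof is a weighted Cramér–Rao argument in the spirit of [14].

**Lemma 3.1** *Let $z$ be a standard Gaussian vector conditioned on the nonempty set $\Omega=\{z:|y_i-b_i^Tz|<1,\ i\le n\}$. Let $H(z)$ be the Hessian of*

$$f(z)=\tfrac12\|z\|^2-\sum_i\ln\big(1-(y_i-b_i^Tz)^2\big).$$

*Then $\mathrm{Cov}(z)\ge\frac14\mathbf EH^{-1}$.*

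**Proof:** Let $\xi$ be a smooth vector field with compact support in $\Omega$. By Gaussian integration by parts, $z^T\xi-\mathrm{div}\,\xi$ has mean zero and covariance $\mathbf E\ell^T\xi$ with $\ell^Tz$. Its variance is $\mathbf E[\|\xi\|^2+\mathrm{tr}((\nabla\xi)^2)]$. Therefore

$$(\mathbf E\ell^T\xi)^2\le\mathrm{Var}(\ell^Tz)\;\mathbf E\big[\|\xi\|^2+\mathrm{tr}((\nabla\xi)^2)\big].\tag{3.2}$$

We have $H=I+\sum\pi_ib_ib_i^T$, where $\pi_i$ is $\pi(t)=(1-t)^{-2}+(1+t)^{-2}$ at $t=y_i-b_i^Tz$. Note that $|\pi'|\le2\pi^{3/2}$. For $\xi=H^{-1}\ell$, differentiation gives

$$H^{1/2}(\nabla\xi)H^{-1/2}=U^T\mathrm{diag}(\pi_i'\,b_i^T\xi/\pi_i)\,U,$$

where $U$ has rows $\sqrt{\pi_i}\,b_i^TH^{-1/2}$ and norm at most one. Hence

$$\|\xi\|^2+\mathrm{tr}((\nabla\xi)^2)\le\|\xi\|^2+4\sum\pi_i(b_i^T\xi)^2\le4\ell^TH^{-1}\ell.$$

So the lemma follows once (3.2) is justified for this field.

Apply (3.2) to $\chi(f/k)\xi$, where $\chi$ is a smooth cutoff equal to one on $[0,1]$ and zero beyond $2$. With $g=\nabla[\chi(f/k)]$, the extra terms in the trace are $2\chi g^T(\nabla\xi)\xi+(g^T\xi)^2$. Both $\xi$ and $(\nabla\xi)\xi$ are bounded in the $H$-norm. The $H^{-1}$-norm of $\nabla f$ is at most $\sqrt{2f}+\sqrt n$, so that of $g$ is $O(k^{-1/2})$. Letting $k\to\infty$ completes the proof. ∎

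The second lemma is the source of the dependence on $r$. It uses the stopping-time argument of John and Nirenberg [15].

**Lemma 3.2** *Let $S$ be the squared modulus, on the unit circle, of a nonzero rational function of degree at most $r$. Suppose $0<\lambda\le7$ and $\int\ln(1+\lambda S)\ge\ln(1+\lambda)$. Put $\mu(u)=\int\lambda S/(\lambda S+u)$. There is $\beta\in(0,1)$, depending only on $r$, such that $1/\beta\lesssim r$ and*

$$\lambda\big(1/\mu(u)-1\big)\lesssim ru^\beta,\qquad0<u\le1.$$

**Proof:** On $[0,2\pi)\times(0,1)$ with normalized measure, let

$$g(\omega,s)=\ln(\lambda S(\omega))-\ln\frac s{1-s}.$$

The set $\{g>t\}$ has measure $\mu(e^t)$.

Recall that the functions $\ln|e^{\mathrm i\omega}-z|$ have mean oscillation on intervals bounded uniformly in $z$. Indeed, up to an additive constant and a uniformly bounded error, each is a truncated translate of $\ln|\sin(\omega/2)|$. So we can choose $1\le L\lesssim r$, depending only on $r$, such that $g$ has mean oscillation less than $L/8$ on every dyadic square. Then $E=\{g>t\}$ and $E'=\{g\le t-L\}$ cannot both have density at least $1/8$ in one square.

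Suppose $|E|\le1/8$. The maximal dyadic squares in which $E$ has density above $1/8$ cover $E$ up to a null set. In each of them, $E$ has density at most $1/2$ and $E'$ has density below $1/8$. Hence $1-|E'|\ge\frac74|E|$. If instead $|E|>1/8$, then $|E'|<1/8$, and the same argument gives $1-|E|\ge\frac74|E'|$.

In both cases the increasing function $\phi(t)=1/\mu(e^t)-1$ satisfies $\phi(t-L)\le\frac47\phi(t)$. Since $\mu(e^t)\le1/\phi(t)$,

$$\frac\lambda4\le\int\ln(1+\lambda S)=\int_0^\infty\mu(e^t)\,dt\le\frac{7L}{3\phi(0)}.$$

Also $\phi(\ln u)\le\frac74u^{1/(2L)}\phi(0)$. Take $\beta=1/(2L)$. ∎

**Proof of Theorem 3.1:** We construct a perturbation of the trajectory that moves $\ell^Tx_n$ but almost vanishes at every observation whose noise is close to $\pm1$.

*Step 1: Normalization.* Assume Condition 3. Multiplying it by $P$ and taking traces gives $\mathbf E\sigma^2\le\mathbf E\sigma$, so $\mathbf E\sigma\le1$. We have

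$$2\sigma/\sqrt3\le\sigma^2+R(\sigma)\le\sigma(2+\sigma).$$

The left inequality gives $\mathrm{tr}(PN)\le7/8$. The right one gives $N\ge\frac13\mathbf E[qq^T/\sigma]$: for each $z$, apply Jensen's inequality with weights proportional to $(z^Tq)^2/\sigma$, under which $\sigma$ has mean at most one.

Thus $\Lambda=(N^{-1}-P)^{-1}$ satisfies $N\le\Lambda\le7P^{-1}$, and (2.5) becomes the ordinary Riccati equation

$$X=F(X^{-1}+D^T\Lambda D)^{-1}F^T+Q.\tag{3.3}$$

Change the coordinates of $\theta$ so that $\Gamma$ and $\Lambda=\mathrm{diag}(\lambda_k)$ are diagonal. By uniqueness for (3.3), $X$ is block diagonal and $P$ is diagonal. Rescale so that $P=I$. Then

$$P_{kk}\ge1,\qquad\lambda_k\le7,\qquad\mathbf E\|q\|\le1,\qquad M:=\mathbf E\frac{qq^T}{\|q\|}\le3\Lambda.\tag{3.4}$$

If $m=1$, $q\equiv1$ and Condition 3 fails, then $P>1$ and $\Lambda=3$. In that case (3.3) and (3.4) hold without rescaling. By (2.4), Lemma 3.2 applies to each $S_k=\Gamma_{kk}S$ with $\lambda=\lambda_k$.

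*Step 2: Reduction to a variational problem.* A *trajectory* is a vector $\xi=(x_1,\eta_1,\dots,\eta_{n-1})$. Its states $x_i(\xi)$ and outputs $\theta_i(\xi)$ are given by (1.2) with $w_i=(\Gamma^{1/2}\otimes B)\eta_i$.

Let $u_0=\delta/r^2$, where $\delta\le1/4$ is a small absolute constant. The implied constants in Steps 3–5 do not depend on $\delta$. For $J\subset\{1,\dots,n-1\}$ define

$$\mathcal E(\xi)=x_1^TX^{-1}x_1+\sum_i\|\eta_i\|^2,\qquad|\xi|_J^2=\sum_{i\in J}\theta_i^T\Lambda\theta_i,\qquad\|\xi\|_*^2=\mathcal E(\xi)+\frac{|\xi|^2}{u_0}.$$

We omit $J$ when it is the full set.

By (3.3), the Kalman filter with measurement information $\Lambda$ and initial covariance $X$ stays at $X$. Equivalently, the maximum of $(\ell^Tx_n(\xi))^2/(\mathcal E(\xi)+|\xi|^2)$ is $\ell^TX\ell$. Let $\xi^0$ maximize $\ell^Tx_n$ subject to $\|\xi\|_*=1$, with value $t$. Then $t^2\ge u_0\ell^TX\ell$.

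Put $a_i=q_i/\|q_i\|$ and $u_i=(1-|v_i|)/\|q_i\|$, with $u_i=\infty$ if $q_i=0$. Define

$$\Theta=\sup_\xi\frac{(\ell^Tx_n(\xi))^2}{\mathcal E(\xi)+\sum_i(a_i^T\theta_i(\xi))^2/u_i^2}.\tag{3.5}$$

Apply Lemma 3.1 to the posterior of the whitened trajectory. Since $X_1\ge X$ and $\pi(v_i)\le2/(1-|v_i|)^2$,

$$\mathrm{Var}(\ell^Tx_n\mid\text{data})\ge\tfrac18\mathbf E[\Theta\mid\text{data}].$$

We shall show that $\Theta\gtrsim t^2$ on an event of probability at least $1/2$. That event then has conditional probability at least $1/4$ on a set of data of probability at least $1/3$. On this set the posterior variance is $\gtrsim t^2$. The posterior density of $\ell^Tx_n$ is log-concave, so it is bounded by the reciprocal of its standard deviation [16]. Any estimate therefore misses by a quarter of a standard deviation with conditional probability at least $1/2$. This gives (3.1).

*Step 3: Pulses.* For $0<u\le u_0$ put $W_k=\lambda_kS_k/(\lambda_kS_k+u)$ and $\mu_k=\int W_k$. Let $\Phi_u(j)$, $j\in\mathbf Z$, be the diagonal matrices whose $k$th entries have Fourier transform $W_k/\mu_k$. Then $\Phi_u(0)=I$ and $\|\Phi_u(j)\|\le1$.

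Realize the output $\theta_i=\Phi_u(i-j)a$, $i\in\mathbf Z$, by the input of least norm at each frequency. The input energy is $\sum_k\int|\widehat\theta_k|^2/S_k$, where the hat denotes the Fourier transform. This is finite, and observability makes the state square summable. Let $\varphi_{j,u}a$ be the restriction of this solution to the times $1,\dots,n$. It is linear in $a$. Let $\varphi^\circ_{j,u}a$ be its output with the entry at time $j$ set to zero.

By (3.3) and the Cauchy–Schwarz inequality,

$$x_{i+1}^TX^{-1}x_{i+1}\le x_i^TX^{-1}x_i+\theta_i^T\Lambda\theta_i+\|\eta_i\|^2.$$

Summing over $i<1$ shows that any sum of pulses has squared $*$-norm at most $\sum_k\int(1/S_k+\lambda_k/u_0)|\widehat\theta_k|^2$.

Now $W_k^2/S_k=\lambda_kW_k(1-W_k)/u$, and

$$\frac{\int W_k(1-W_k)}{\mu_k^2}+\Big(\frac{\int W_k^2}{\mu_k^2}-1\Big)=\frac1{\mu_k}-1,$$

where both terms on the left are nonnegative. Parseval's identity and Lemma 3.2 give, for $\|a\|=1$,

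$$|\varphi^\circ_{j,u}a|^2\lesssim ru^\beta,\qquad\|\varphi_{j,u}a\|_*^2\lesssim ru^{\beta-1}+1/u_0.\tag{3.6}$$

Next, $(1/S_k+\lambda_k/u_0)W_k^2\le\lambda_k/u$, $|W_k/\mu_k-1|\le1/\mu_k$ and $\lambda_k/\mu_k\lesssim r$. Also $M\Lambda^{-1}M\le9\Lambda$. So for every trajectory $\zeta$,

$$\Big\|\sum_{j\in J}\varphi_{j,u}M\theta_j(\zeta)\Big\|_*\lesssim\frac r{\sqrt u}|\zeta|_J,\qquad\Big|\sum_{j\in J}\varphi^\circ_{j,u}M\theta_j(\zeta)\Big|\lesssim r|\zeta|_J.\tag{3.7}$$

*Step 4: Successive corrections.* Define the measure $\nu(\cdot)=\mathbf E[\|q\|\,\mathbf 1\{q/\|q\|\in\cdot\}]$ on the unit sphere. It has mass at most one, and $\int aa^T\nu(da)=M$. Since $1-|v_i|$ is uniform on $(0,1)$, the law of $(a_i,u_i)$ on $\{u<\infty\}$ is dominated by $\nu(da)\,du$.

At each time $i$ take an independent Poisson process of points $(i,a,u)$, with intensity $2\nu(da)\,du$ on $0<u\le u_0$. Its point with the lowest mark $u$ has law at least $2e^{-1/2}\nu(da)\,du$. We can therefore accept that point with a probability chosen so that the accepted point has the law of $(a_i,u_i)$ on $\{u_i\le u_0\}$. If no point is accepted, draw $(a_i,u_i)$ independently from its law given $u_i>u_0$. This reproduces the joint law of the $(a_i,u_i)$.

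Start from $\xi^0$ and process *all* the Poisson points in decreasing order of $u$. At the point $(j,a,u)$ make the correction

$$\xi\leftarrow\xi-(a^T\theta_j(\xi))\,\varphi_{j,u}a,\tag{3.8}$$

which sets $a^T\theta_j$ to zero. Let $\xi_u$ be the trajectory after the marks above $u$, and let $\bar\xi$ be the final one.

Let $f(j,a,s)$ be vector valued, and let its randomness depend only on points with marks above $s$. Splitting its sum over the points into a martingale and a compensator gives, for any Euclidean seminorm,

$$\mathbf E\Big\|\sum_{s<u}f\Big\|^2\lesssim\int_0^u\mathbf E\sum_j\int\|f\|^2d\nu\,ds+\Big(\int_0^u\Big(\mathbf E\Big\|\sum_j\int f\,d\nu\Big\|^2\Big)^{1/2}ds\Big)^2.\tag{3.9}$$

Run (3.8) from any fixed $\zeta$, starting at a level $u\le u_0$ and using only times in $J$. Call the resulting path $\zeta_s$, and put $V=\sup_s\mathbf E|\zeta_s|_J^2$. This is finite, because each correction at most doubles $\max_j\|\theta_j\|$ and the number of points is Poisson. By (3.6), (3.7) and (3.9),

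$$\mathbf E\|\zeta_s-\zeta\|_*^2\lesssim(r/\beta+1+r^2u_0)V\lesssim r^2V.$$

As $|\cdot|_J^2\le u_0\|\cdot\|_*^2$, it follows that $\sqrt V-|\zeta|_J\lesssim\sqrt{\delta V}$. For small $\delta$, therefore,

$$\sup_s\mathbf E|\zeta_s|_J^2\le4|\zeta|_J^2.\tag{3.10}$$

In particular,

$$\mathbf E|\xi_u|^2\le4u_0,\qquad\mathbf E\|\bar\xi-\xi^0\|_*^2\lesssim\delta.\tag{3.11}$$

*Step 5: Observations near the noise bound.* Let $\Sigma$ be the sum of $(a^T\theta_i(\bar\xi))^2/u^2$ over the lowest point at each time. By the Mecke formula [17], we may compute $\mathbf E\Sigma$ by inserting a point $(i,a,u)$ and integrating against the intensity. The inserted point counts only if no point at time $i$ lies below it.

Its own correction makes $a^T\theta_i$ zero, so only later corrections matter. By linearity, on the event that it counts, the final value of $a^T\theta_i$ is

$$a^TZ_i(u)-(a^T\theta_i(\xi_u))\,Z'.$$

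Here $Z(u)$ is the output sequence

$$Z(u)=-\sum_{(j,b,s):\,s<u}(b^T\theta_j(\xi_s))\,\varphi^\circ_{j,s}b,$$

formed without the inserted point. The number $Z'$ is the total change in $a^T\theta_i(\zeta_s)$, where $\zeta_s$ starts at level $u$ from $\varphi_{i,u}a$ and uses $J=\{j:j\ne i\}$. That is,

$$Z'=-\sum_{(j,b,s):\,s<u,\ j\ne i}(b^T\theta_j(\zeta_s))\;a^T\Phi_s(i-j)b.$$

For $Z(u)$, inequalities (3.6), (3.7), (3.9) and (3.11) give

$$\mathbf E|Z(u)|^2\lesssim u_0(ru^{1+\beta}+r^2u^2).$$

For $Z'$, note that $\mathbf E|\zeta_s|_J^2\lesssim ru^\beta$ by (3.6) and (3.10). In the first term of (3.9) use $\|\Phi_s\|\le1$. In the second use the Cauchy–Schwarz inequality and (3.6), which give

$$\Big|\sum_{j\ne i}a^T\Phi_s(i-j)M\theta_j(\zeta_s)\Big|\lesssim\sqrt r\,|\zeta_s|_J.$$

Hence $\mathbf EZ'^2\lesssim(u+ru^2)\,ru^\beta\lesssim ru^{1+\beta}$.

The variable $Z'$ depends only on marks below $u$, so it is independent of $\xi_u$. Summing over $i$, integrating over $a$ and using $M\le3\Lambda$, we obtain

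$$\mathbf E\Sigma\lesssim u_0\int_0^{u_0}\frac{ru^{1+\beta}+r^2u^2}{u^2}\,du\le u_0(r/\beta+r^2u_0)\lesssim1.$$

*Step 6: Conclusion.* The observations with $u_i>u_0$ were drawn independently of the Poisson points, and

$$\mathbf E[a_ia_i^T/u_i^2\mid u_i>u_0]\le\frac{4M}{3u_0}\le\frac{4\Lambda}{u_0}.$$

Their expected contribution to the denominator of (3.5) at $\bar\xi$ is thus at most $4\mathbf E\|\bar\xi\|_*^2$. The other observations contribute at most $\Sigma$. So the whole denominator has expectation $\lesssim1$, and is $\lesssim1$ with probability at least $3/4$.

By (3.11), for small $\delta$ we also have $\|\bar\xi-\xi^0\|_*\le1/2$ with probability at least $3/4$. In that case $\ell^Tx_n(\bar\xi)\ge t/2$. Hence $\Theta\gtrsim t^2$ with probability at least $1/2$, as required in Step 2. ∎

## 4. RANDOM-WALK DRIFT

In this section $F=D=I$, so $P=X$. For slow drift, equation (2.5) simplifies.

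**Corollary 4.1** *Suppose Condition 1 holds, $\|q_i\|\le\alpha$, and $Q=\gamma^2Q_0$ with $Q_0>0$. For all sufficiently small $\gamma$, Condition 3 holds and $X=\gamma^{4/3}X_0$, where*

$$X_0\,\mathbf E\Big[\frac{qq^T}{\sqrt{q^TX_0q}}\Big]X_0=2Q_0.\tag{4.1}$$

*Under the Gaussian assumptions of Theorem 3.1, the rounded filter is then optimal in steady state up to an absolute constant, in every direction.*

**Proof:** Put $\epsilon=(\sigma_0/\alpha)^2$. For small $\gamma$ we have $\mathcal R(\epsilon I)\le\epsilon I$, so $X\le\epsilon I$ and $\sigma\le\sigma_0$. Then (2.5) reads $X\mathbf E[qq^T/\sigma]X=2Q$. The left side is homogeneous of degree $3/2$ in $X$, and uniqueness gives the scaling. Now apply Theorems 2.2 and 3.1 with $r=1$. ∎

The matrix bounds rely on exactly uniform noise. The output error can be controlled much more generally. Fix any $P>0$, put $\sigma_i^2=q_i^TPq_i$ and $\varepsilon_i=y_i-q_i^T\hat\theta_i$, and consider the fixed-gain variant

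$$\hat\theta_{i+1}=\hat\theta_i+\frac{Pq_i}{\sigma_i}\,\mathrm{sign}(\varepsilon_i)\,\mathbf 1\{|\varepsilon_i|>1\}.\tag{4.2}$$

**Theorem 4.1** *Let $q_i$ depend arbitrarily on the past. Suppose $|v_i|\le1$ and, conditionally on the past, $q_i$ and $\theta_i$,*

$$\kappa_1\min\{t,1\}\le\mathrm{Prob}\{\pm v_i>1-t\}\le\kappa_2t\qquad(t\ge0)$$

*for both signs. Suppose that, given these variables and $v_i$, the step $w_i$ has zero mean and covariance at most $Q$. Then (4.2) satisfies*

$$\kappa_1\sum_{i=1}^n\mathbf E\min\{|q_i^Te_i|,1\}\le\mathbf Ee_1^TP^{-1}e_1+n\,\mathrm{tr}(P^{-1}Q)+2\kappa_2\sum_{i=1}^n\mathbf E\sigma_i.$$

**Proof:** We adapt the perceptron argument [18]. Let $z_i=q_i^Te_i$, and let $p_i$ be the conditional probability of a correction. Then $\kappa_1\min\{|z_i|,1\}\le p_i\le\kappa_2|z_i|$.

At a correction, $\varepsilon_i$ has the sign of $z_i$. So the correction lowers $e^TP^{-1}e$ by

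$$2|z_i|/\sigma_i-1\ge1-2\cdot\mathbf 1\{|z_i|<\sigma_i\}.$$

The expected decrease is at least $p_i-2\kappa_2\sigma_i$. The drift adds at most $\mathrm{tr}(P^{-1}Q)$ in expectation. Summing over $i$ gives the claim. ∎

**Remark 4.1** *Assume $Q>0$ and Conditions 1 and 3, and take $P=X$. Then $\mathrm{tr}(P^{-1}Q)=\mathrm{tr}(PN)\le\mathbf E\sigma$. So the long-run average of $\mathbf E\min\{|q_i^Te_i|,1\}$ is at most $(1+2\kappa_2)\mathbf E\sigma/\kappa_1$, even for biased and dependent noise. In the setting of Theorem 3.1 this order cannot be improved. Indeed, (3.1) with $\ell=q_n$ shows that the same loss, for any predictor, is $\gtrsim\mathbf E[\sigma/(1+\sigma)]$. This is at least $\mathbf E\sigma/2$ because $\mathbf E\sigma^2\le\mathbf E\sigma$.*

## 5. EXAMPLES

Take first a scalar random walk with $q_i\equiv1$ and $Q=\gamma^2$. The steady-state Kalman prediction variance is $\gamma^2/2+(\gamma^4/4+\gamma^2/3)^{1/2}$. Equation (4.1) gives $X=(2\gamma^2)^{2/3}$. The values below are computed from these formulas.

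| $\gamma$ | Kalman filter | Rounded filter (upper bound) | Ratio |
|---|---|---|---|
| $10^{-2}$ | $5.8\times10^{-3}$ | $3.4\times10^{-3}$ | 1.7 |
| $10^{-4}$ | $5.8\times10^{-5}$ | $7.4\times10^{-6}$ | 7.8 |
| $10^{-6}$ | $5.8\times10^{-7}$ | $1.6\times10^{-8}$ | 36 |

The ratio is unbounded as $\gamma\to0$. So no linear filter is within a constant factor of optimal, even when $m=r=1$.

Next take two parameters, with $q_i=(1,\pm1)^T$ for independent fair signs and $Q=\mathrm{diag}(\gamma_1^2,\gamma_2^2)$. For small $\gamma_1,\gamma_2$,

$$X=\big(4(\gamma_1+\gamma_2)\big)^{1/3}\,\mathrm{diag}(\gamma_1,\gamma_2).$$

If $\gamma_2\ll\gamma_1$, the slow parameter has error of order $\gamma_2\gamma_1^{1/3}$, much larger than the $\gamma_2^{4/3}$ it would have alone. Uncertainty about the fast parameter blurs the edges of the noise. For Gaussian drift, Theorem 3.1 shows that no estimator avoids this loss, however small $\gamma_2/\gamma_1$ is.
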